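# Hidden Convexity in the Generalized Pooling Problem and the Complexity of Time-Indexed Blending

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized pooling problem has one rank-one constraint per pool, and existing relaxations convexify these constraints one pool at a time. We show that, on a network without undirected cycles in which surplus material may be discarded, a single change of variables convexifies all of them exactly. The result is a second-order cone system with one three-dimensional cone per arc. It decides feasibility and gives the tightest bounds on all flows, for any number of sources, pools, terminals and specifications. Both hypotheses are needed: every pool graph that contains a cycle makes feasibility NP-hard, and without disposal a chain of pools is complete for the existential theory of the reals. We then determine the complexity of the time-indexed problem from the mining industry. With two stockpiles, it is complete for the existential theory of the reals and has no fully polynomial approximation scheme unless P = NP. Nevertheless, for every fixed number of stockpiles, it has an efficient additive approximation scheme whose running time is polynomial in the horizon and in the number of specifications.

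**Keywords:** pooling problem; hidden convexity; second-order cone programming; bound tightening; computational complexity

## 1 Introduction

When raw materials are mixed directly into products, an optimal recipe is found by solving a linear program (LP). If they first pass through tanks that feed several destinations, then all streams leaving a tank must share one composition, and convexity is lost. This is the *pooling problem* of Haverly (1978). It is called *generalized* if pools may feed other pools. An important example is the *time-indexed* problem of Boland et al. (2015), in which each coal stockpile becomes a chain of pools.

The problem is strongly NP-hard even with one pool (Alfaki and Haugland, 2013). Some cases reduce to an LP, such as those with one source or one terminal. The other known polynomial cases have a single pool and few sources, terminals or specifications (Haugland, 2016; Haugland and Hendrix, 2016; Boland et al., 2017), or a single specification and a special topology (Baltean-Lugojan and Misener, 2018). When all lower bounds vanish, there is an approximation algorithm whose ratio is the number of terminals (Dey and Gupte, 2015), and optimality of the zero flow can be tested in polynomial time (Xiang et al., 2026). The LP approximations of Bienstock and Muñoz (2018) apply to time-indexed networks, but their size is exponential in a treewidth that grows with the number of specifications.

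The work closest to ours is the rank-one approach. Dey et al. (2020) wrote the mixing condition at a pool as a rank-one constraint and described its convex hull under row or column bounds. They also noted that the tractability results they surveyed do not extend to pool-to-pool arcs. Jalilian and Kocuk (2023) gave a second-order cone description, of exponential size, for the hull under all flow bounds of one pool. They combined compact outer approximations with bound tightening and applied them to mining instances with two stockpiles. Their work raises two questions. When can an entire network, specifications included, be convexified exactly and compactly? How well can the mining problem be solved?

We address both questions by rescaling the content of each node.

1. On a forest with free disposal, the rescaled problem is a compact second-order cone system (Theorem 1). Feasibility and the tightest bound on any flow are obtained to accuracy $\varepsilon$ from one LP, of size polynomial in the input and $\log(1/\varepsilon)$. A network with $c$ independent cycles requires a search over only $c$ scalars (Theorem 2).
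2. Forests are exactly the pool graphs for which the $\log(1/\varepsilon)$ guarantee is possible, unless P = NP (Theorem 3).
3. The mining problem with two stockpiles is $\exists\mathbb R$-complete (Theorem 4). For any fixed number of stockpiles it has an efficient approximation scheme, however many specifications there are (Theorem 5).

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial inequalities over the reals. It contains NP.

Theorem 2 allows linear objectives in the streams that enter one node. It does not cover arbitrary linear costs, and it cannot unless P = NP. Already with one pool, such costs can ask for a composition acceptable to as many terminals as possible, which is NP-hard with or without disposal (Alfaki and Haugland, 2013).

The rescaling is a network version of the transformation of Charnes and Cooper (1962). Our hypotheses resemble those under which conic relaxations of radial power networks are exact (Farivar and Low, 2013). Other borrowed ideas are credited where they are used.

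Section 2 contains the results for general networks. Section 3 defines the mining problem and proves its hardness, and Section 4 gives the approximation scheme. Section 5 concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$, $e_s$ for a unit vector and $e$ for the all-ones vector. All data are finite and rational.

## 2 Main Results

Let $G=(N,A)$ be an acyclic digraph with $m\ge1$ arcs, none of them parallel. Its nodes are the sources $S$, the pools $I$ and the terminals $T$. No arc enters a source or leaves a terminal. Let $N_j^-$ and $N_j^+$ be the predecessors and successors of $j$. Let $S_j$ be the set of sources with a path to $j$, where $S_s=\{s\}$. The words *forest* and *cycle* refer to the underlying undirected graph.

A *plan* $(F,t)$ consists of supplies $F_s\in[L_s,U_s]\subseteq\mathbb R_+$ and split fractions $t\in\mathbb R_+^A$ such that

$$\sum_{j\in N_i^+}t_{ij}\le1,\qquad i\in S\cup I.\tag{1}$$

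It determines the content $x_j\in\mathbb R_+^S$ of each node and the stream $x_{ij}\in\mathbb R_+^S$ on each arc, both decomposed by source:

$$x_s=F_se_s\quad(s\in S),\qquad x_{ij}=t_{ij}x_i,\qquad x_j=\sum_{i\in N_j^-}x_{ij}\quad(j\notin S).\tag{2}$$

The middle equation is the rank-one constraint on the streams leaving $i$. For $j\notin S$, let $y_j=(x_{ij})_{i\in N_j^-}$. Let $\mathcal P_j$ be the polytope of nonnegative $y_j$ that satisfy the arc bounds, the node bounds and, if $j\in T$, the specifications:

$$l_{ij}\le e^\top x_{ij}\le u_{ij},\qquad L_j\le e^\top x_j\le U_j,\qquad \underline\mu_k^j\,e^\top x_j\le\sum_s\lambda_k^sx_j^s\le\bar\mu_k^j\,e^\top x_j\quad(k\in K).\tag{3}$$

The feasible set $\mathcal F$ consists of the plans with $y_j\in\mathcal P_j$ for all $j\notin S$.

With equality in (1), this is the usual generalized pooling problem. The inequality expresses *free disposal*, which we assume throughout this section. It is the special case of the usual problem in which every source and pool has its own unconstrained overflow terminal.

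Let $V=\sum_sU_s>0$, and let $\mathcal P_j^\varepsilon$ be the set of points within $\ell_1$-distance $\varepsilon V$ of $\mathcal P_j$. A plan is *$\varepsilon$-feasible* if $y_j\in\mathcal P_j^\varepsilon$ for all $j\notin S$. Such a plan still obeys (1) and (2) exactly.

### 2.1 Second-Order Cone Representation on Forests

We introduce a weight $w_s\ge0$ for each source and a scale $\sigma_j\ge0$ for each node, and write $w(S_j)=\sum_{s\in S_j}w_s$. Let $\mathcal C$ be the cone of pairs $(w,\sigma)$ satisfying

$$L_j\sigma_j\le w(S_j)\le U_j\sigma_j,\qquad j\in N,\tag{4a}$$

$$l_{ij}\sigma_j\le w(S_i)\le u_{ij}\sigma_j,\qquad (i,j)\in A,\tag{4b}$$

$$\underline\mu_k^j\,w(S_j)\le\sum_{s\in S_j}\lambda_k^sw_s\le\bar\mu_k^j\,w(S_j),\qquad j\in T,\ k\in K,\tag{4c}$$

$$\sum_{j\in N_i^+}\sigma_i^2/\sigma_j\le\sigma_i,\qquad i\in S\cup I.\tag{4d}$$

Constraint (4d) means that there are $z_{ij}\ge0$ with $\sigma_i^2\le\sigma_jz_{ij}$ and $\sum_jz_{ij}\le\sigma_i$. It therefore needs one three-dimensional rotated second-order cone per arc.

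**Theorem 1.** *Let $G$ be a forest.*

*(i) The map $F_s=w_s/\sigma_s$, $t_{ij}=\sigma_i/\sigma_j$ sends the points of $\mathcal C$ with $\sigma>0$ onto the feasible plans with $t>0$. If all $l_{ij}$ are positive, its image is all of $\mathcal F$.*

*(ii) For arbitrary bounds, feasibility is decided exactly by at most $|N|$ second-order cone feasibility problems of the form (4) with $e^\top\sigma=1$.*

*(iii) The set $\mathcal F$ is empty or connected. For every $j\notin S$, the values that $y_j$ takes on $\mathcal F$ form a convex set.*

The proof rests on the following lemma, which holds on every acyclic network.

**Lemma 1.** *For $w\in\mathbb R_+^S$ and positive gains $\gamma\in\mathbb R^A$, define $X_s=w_se_s$ for $s\in S$ and $X_j=\sum_{i\in N_j^-}\gamma_{ij}X_i$ for $j\notin S$. If $\sigma>0$ and*

$$F_s=w_s/\sigma_s,\qquad t_{ij}=\gamma_{ij}\sigma_i/\sigma_j,\tag{5}$$

*then (2) gives $x_j=X_j/\sigma_j$ and $x_{ij}=\gamma_{ij}X_i/\sigma_j$. Conversely, every plan with $t>0$ has the form (5), with $\gamma=1$ on a prescribed spanning forest and $\sigma=1$ at a prescribed node of each component.*

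*Proof.* The formula for $x_j$ holds at the sources. If it holds at all $i\in N_j^-$, then $x_{ij}=t_{ij}X_i/\sigma_i=\gamma_{ij}X_i/\sigma_j$, and summing over $i$ gives it at $j$.

For the converse, the equations $t_{ij}=\sigma_i/\sigma_j$ on the spanning forest determine $\sigma>0$ from its prescribed values. Then (5) defines $w$ and the remaining gains. ∎

*Proof of Theorem 1.* (i) Apply Lemma 1 with $\gamma=e$. Paths in a forest are unique, so $X_j=\sum_{s\in S_j}w_se_s$. For $\sigma>0$, constraints (4a)–(4c) therefore say that $F_s\in[L_s,U_s]$ and

$$(X_i)_{i\in N_j^-}\in\sigma_j\mathcal P_j,\qquad j\notin S.\tag{6}$$

By Lemma 1, (6) is equivalent to $y_j\in\mathcal P_j$. Dividing (4d) by $\sigma_i$ gives (1). The converse part of Lemma 1 shows that the map is onto. Finally, $l_{ij}>0$ forces $t_{ij}>0$.

(ii) First suppose that a feasible plan exists. Contract the components formed by its arcs with $t_{ij}>0$. The result is an oriented forest, so some component $Y$ has no leaving arc. Arcs entering $Y$ carry no flow. Apply (i) on $Y$, and set $w$ and $\sigma$ to zero elsewhere. Since $w(S_i)=0$ for $i\notin Y$, this is a point of $\mathcal C$ with $\sigma\ne0$. Hence the instance is infeasible if $\mathcal C$ has no point with $e^\top\sigma=1$.

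Now take any such point and put $Y=\{j:\sigma_j>0\}$. By (4d), no arc leaves $Y$. By (4a), $w$ vanishes outside $Y$, so $X_i=0$ for $i\notin Y$. We claim that the instance is feasible if and only if its restriction to $N\setminus Y$ is feasible.

A feasible plan restricts to a feasible plan, because the material sent to $Y$ can be discarded. Conversely, extend a feasible plan on $N\setminus Y$ by $F_s=w_s/\sigma_s$ for $s\in Y\cap S$ and $t_{ij}=\sigma_i/\sigma_j$ for $j\in Y$. Arcs entering $Y$ get the fraction zero. The induction in Lemma 1 gives $x_{ij}=X_i/\sigma_j$ for $j\in Y$, so the extension is feasible. We delete $Y$ and repeat, at most $|N|$ times.

(iii) For $\varepsilon>0$, let $\mathcal F_+^\varepsilon$ be the set of $\varepsilon$-feasible plans with $t>0$. Repeat the proof of (i) with $\mathcal P_j^\varepsilon$ in (6). It shows that $\mathcal F_+^\varepsilon$ is a continuous image of a convex cone, and hence connected. The values of $y_j$ on $\mathcal F_+^\varepsilon$ are a linear image of the section $\sigma_j=1$ of that cone, so they form a convex set. Both properties pass to the closure $\mathcal K^\varepsilon$ of $\mathcal F_+^\varepsilon$, which is compact.

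Every feasible plan is a limit of plans with $t>0$, and these are eventually $\varepsilon$-feasible. Thus $\mathcal F=\bigcap_{\varepsilon>0}\mathcal K^\varepsilon$. A nested intersection of compact connected sets is connected, and continuous maps commute with nested intersections of compact sets. This proves both claims. ∎

**Remark 1.** In (i) we have $x_j^s=w_s/\sigma_j$ for all $s\in S_j$. The rank-one matrices of the individual pools thus fit into one rank-one matrix for the whole network. Also, a source with $U_s\ge\sum_ju_{sj}$ can be replaced by one copy per arc, so cycles through such sources do not matter.

**Remark 2.** Exact convex hulls of single pools do not decide feasibility, even on a star. Let one pool join two sources of capacity 4 and qualities 0 and 1 to two terminals with demands in $[1,3]$. Require quality at most $1/4$ at the first terminal and at least $3/4$ at the second. This instance is infeasible. However, the rank-one matrices $\left(\begin{smallmatrix}3&1\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&0\\1&3\end{smallmatrix}\right)$ meet all flow bounds, and their average meets both specifications.

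### 2.2 Polyhedral Approximation and Bound Tightening

Fix a spanning forest of $G$, and let $c$ be the number of arcs outside it.

**Theorem 2.** *Let a node $r\notin S$, a vector $b$ and $\varepsilon\in(0,1)$ be given. One can either certify that $\mathcal F=\emptyset$ or find an $\varepsilon$-feasible plan with*

$$b^\top y_r\le\inf_{\mathcal F}b^\top y_r+\varepsilon V\|b\|_\infty$$

*by solving $\big(O(m^3\varepsilon^{-1}\log(2m/\varepsilon))\big)^c$ LPs, each of size polynomial in the input size and $\log(1/\varepsilon)$. On a forest, one LP suffices.*

The flow on an arc entering $r$, the throughput of $r$ and the amount of each source in $r$ are linear in $y_r$. Theorem 2 therefore tightens their bounds over the nonconvex set $\mathcal F$ itself, up to the stated tolerance. We need two lemmas for the proof.

**Lemma 2.** *Two plans $(F,t)$ and $(F,t')$ satisfy $\|y_j-y_j'\|_1\le2V\|t-t'\|_1$ for every $j\notin S$.*

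*Proof.* Let a particle start at $s$. From node $i$, it moves to $j$ with probability $t_{ij}$ and is discarded with the remaining probability. Then $x_{ij}^s$ is $F_s$ times the probability that it uses $(i,j)$. No node is visited twice, so the particles for $t$ and $t'$ can be coupled to separate with probability at most $\|t-t'\|_1$. Each particle enters $j$ at most once. Hence source $s$ contributes at most $2F_s\|t-t'\|_1$ to the distance. ∎

The next lemma is a form of the sawtooth expansion of the square (Yarotsky, 2017; Beach et al., 2022). Define

$$\Delta_h=\{(g_0,\dots,g_h)\in[0,1]^{h+1}: g_k\le2g_{k-1},\ g_k\le2-2g_{k-1},\ k\in[h]\},\qquad \psi(g)=g_0-\sum_{k=1}^h4^{-k}g_k.$$

**Lemma 3.** *For every $g\in\mathbb R^{h+1}$,*

$$\psi(g)-g_0^2=\sum_{k=1}^h4^{-k}(2g_{k-1}-g_k)(2-2g_{k-1}-g_k)+4^{-h}g_h(1-g_h).\tag{7}$$

*Hence $\psi(g)\ge g_0^2$ on $\Delta_h$, and every $g_0\in[0,1]$ extends to some $g\in\Delta_h$ with $\psi(g)\le g_0^2+4^{-h}$.*

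*Proof.* With $p(a)=a(1-a)$, the $k$-th product equals $4p(g_{k-1})-p(g_k)-g_k$, so the sum telescopes. For the last claim, take $g_k=\min\{2g_{k-1},2-2g_{k-1}\}$. ∎

*Proof of Theorem 2.* Let $\delta$ be the largest power of two not exceeding $\varepsilon/(2m(m+2))$. Let $h$ be the least integer with $4^{-h}\le\delta^2/(2m)$. Let $\Gamma$ consist of the numbers $2^a(1+k\delta)$ with integers $|a|\le m\log_2(1/\delta)$ and $0\le k<1/\delta$.

Set $\gamma=1$ on the spanning forest. For each of the $|\Gamma|^c$ choices of the other gains from $\Gamma$, define $X_j$ as in Lemma 1 and minimize $b^\top(\gamma_{ir}X_i)_{i\in N_r^-}$ subject to

$$\begin{aligned}
&\sigma_r=1,\quad \sigma\ge\delta^me,\quad L_s\sigma_s\le w_s\le U_s\sigma_s&&(s\in S),\\
&(\gamma_{ij}X_i)_{i\in N_j^-}\in\sigma_j\mathcal P_j^\varepsilon&&(j\notin S),\\
&g^{ij}\in\sigma_j\Delta_h,\quad g_0^{ij}=\gamma_{ij}\sigma_i&&((i,j)\in A),\\
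&\textstyle\sum_{j\in N_i^+}\psi(g^{ij})/\gamma_{ij}\le\sigma_i&&(i\in S\cup I).
\end{aligned}$$

With auxiliary variables for the $\ell_1$-distances, this is an LP of the stated size.

Take a solution of one of these LPs and define $(F,t)$ by (5). Lemma 3 gives $\psi(g^{ij})/\gamma_{ij}\ge\sigma_jt_{ij}^2/\gamma_{ij}=\sigma_it_{ij}$, so (1) holds. By Lemma 1, the plan is $\varepsilon$-feasible and the LP objective equals $b^\top y_r$.

Conversely, let $(F,t)\in\mathcal F$ and put $t'=(1-(m+1)\delta)t+\delta e$. Then $t'\ge\delta e$ and $\sum_jt'_{ij}\le1-\delta$. Write $(F,t')$ as in Lemma 1 with $\sigma_r=1$. Each scale and each gain is a product of at most $m$ factors $(t'_{ij})^{\pm1}$, so it lies in $[\delta^m,\delta^{-m}]$.

Keep $w$ and $\sigma$, and round the gains down to $\Gamma$. This divides each gain by at most $1+\delta$. The resulting fractions $t''$ satisfy

$$t''\ge\tfrac\delta2e,\qquad\sum_jt''_{ij}\le1-\delta,\qquad\|t''-t\|_1\le m(m+2)\delta\le\varepsilon/2.$$

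By Lemma 2, each $y_j$ has moved by at most $\varepsilon V$. By Lemma 3, we can choose the vectors $g^{ij}$ so that

$$\sum_j\frac{\psi(g^{ij})}{\gamma_{ij}}\le\sigma_i\sum_j\Big(t''_{ij}+\frac{4^{-h}}{t''_{ij}}\Big)\le\sigma_i\Big(1-\delta+\frac{2m4^{-h}}\delta\Big)\le\sigma_i.$$

One of the LPs therefore has value at most $b^\top y_r+\varepsilon V\|b\|_\infty$. We return the best LP solution, or report infeasibility if there is none. ∎

### 2.3 Networks with a Cycle

Fix an acyclic digraph $H$ without parallel arcs. An *$H$-instance* is an instance in which the pools induce $H$ and each source and terminal has exactly one neighbor, which is a pool. If $H$ is a forest, then so is $G$, and Theorem 2 runs in time polynomial in $\log(1/\varepsilon)$. Every other choice of $H$ is hard.

**Theorem 3.** *Suppose that $H$ contains a cycle. Given an $H$-instance and $\varepsilon>0$ in binary, it is NP-hard to distinguish the case $\mathcal F\ne\emptyset$ from the case in which no $\varepsilon$-feasible plan exists.*

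*Proof.* We use the cycle to impose one quadratic equation. As in Matsui (1996), one such equation can control many binary choices.

*Construction.* Take a 3SAT formula with $\nu$ variables, and put $h=3\nu$. Let $Z$ be a cycle of $H$. At most one arc of $Z$ is oriented against all the others. Call that arc *special*, or choose any arc of $Z$ as special if there is none. Each of the remaining, *ordinary*, arcs is the only directed path in $Z$ between its ends.

Give each pool $v$ of $Z$ a source with arc flow exactly 1, a source with arc flow $\xi_v\in[0,1]$, and a terminal with demand exactly $1/4$. Give the head $v^*$ of the special arc $h$ further sources with arc flows $g_1,\dots,g_h\in[0,1]$, and write $g_0=\xi_{v^*}$. All sources have capacity 1, and all other bounds are redundant.

The terminal of $v$ receives a positive multiple of $x_v$, and $x_v$ contains exactly one unit from the first source of $v$. Any affine inequality in $x_v$ can therefore be made homogeneous and imposed as a specification of that terminal.

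For an arc $(u,v)$ of $Z$, let $\alpha_{uv}$ and $\beta_{uv}$ be the amounts in $x_v$ from the first two sources of $u$. Both sources enter the network only at $u$, so

$$\beta_{uv}=\alpha_{uv}\xi_u.\tag{8}$$

We impose the following constraints.

- On ordinary arcs, $\alpha_{uv}=1/4$ and $\beta_{uv}=\xi_v/4$.
- On the special arc, $\alpha_{uv}=(1+g_0)/4$ and $\beta_{uv}=(g_0+\psi(g))/4$.
- At $v^*$, we require $g\in\Delta_h$ and $g_{3i-2}\le1/4$ for $i\in[\nu]$. We represent the literals of variable $i$ by $g_{3i-3}$ and $1-g_{3i-3}$, and require the literals of each clause to sum to at least $1/2$.

*A satisfying assignment gives a feasible plan.* Set $g_h=0$. For $i=\nu,\dots,1$, set $g_{3i-1}=g_{3i}/2$ and $g_{3i-2}=g_{3i}/4$. Set $g_{3i-3}=1-g_{3i}/8$ if variable $i$ is true, and $g_{3i-3}=g_{3i}/8$ otherwise. The constraints at $v^*$ hold, and $\psi(g)=g_0^2$ by (7).

Put $\xi_v=g_0$ for all $v$. Use the fraction $1/4$ on ordinary arcs and zero on arcs of $H$ outside $Z$. The ordinary arcs then carry a fraction $\kappa\le1/16$ of the content of the tail of the special arc to its head. Give the special arc the fraction $(1+g_0)/4-\kappa\in[0,1/2]$. Each terminal needs a fraction of at most $1/4$, so (1) holds and the plan is feasible.

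*A feasible plan gives a satisfying assignment.* By (8), the ordinary arcs force all $\xi_v$ to equal $g_0$. The special arc then gives $\psi(g)=g_0^2$, so every product in (7) vanishes. Taking $k=3i-2$ shows that $g_{3i-3}$ is within $1/8$ of 0 or 1. Since $3/8<1/2$, rounding these values satisfies every clause.

*Tolerance.* Suppose that the plan is only $\varepsilon$-feasible, with $\varepsilon V\le1/8$. Each terminal receives at least a fraction $1/(8V)$ of its pool. All amounts above lie in $[0,1]$, and all coefficients are bounded. Hence (8) and the imposed constraints hold up to $O(\varepsilon V^2)$.

It follows that $\psi(g)-g_0^2=O(\varepsilon V^2)$, with a constant depending only on $H$, and that each product in (7) is at least $-O(\varepsilon V^2)$. Each product is therefore at most $O(4^h\varepsilon V^2)$. Take $\varepsilon$ to be a sufficiently small constant multiple of $4^{-h}V^{-2}$. Then each $g_{3i-3}$ is within $1/7$ of 0 or 1, and each clause sum exceeds $3/7$. Rounding again satisfies the formula. ∎

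If the formula has two satisfying assignments, this feasible set is disconnected. Thus the connectedness in Theorem 1(iii) also characterizes forests among pool graphs.

## 3 The Time-Indexed Pooling Problem

### 3.1 Problem Definition and Notation

We consider the mining problem of Boland et al. (2015) with $P$ stockpiles and $n$ periods. In period $\tau$, stockpile $p$ receives a given amount $a_{p\tau}\ge0$ from its own source $(p,\tau)$ and is mixed. A *schedule* then withdraws amounts $f_{p\tau}\ge0$, limited by the stocks, with $\sum_pf_{p\tau}=d_\tau$. Only the stock left after the last period is discarded. We assume that cumulative supply always covers cumulative demand, so that a schedule exists.

Let $x_\tau\in\mathbb R_+^S$ be the delivery of period $\tau$, decomposed by source. We minimize the total penalty $\sum_\tau\varphi_\tau(x_\tau)$, where

$$\varphi_\tau(x)=\sum_{k\in K}\pi_{\tau k}\max\Big\{0,\sum_s(\lambda_k^s-\bar\mu_k^\tau)x^s\Big\},\qquad\pi_{\tau k}\ge0.$$

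Let $\mathrm{OPT}$ be the optimal value and $V>0$ the total supply. Put $\Lambda=\max_{\tau,s}\sum_k\pi_{\tau k}|\lambda_k^s-\bar\mu_k^\tau|$. Each $\varphi_\tau$ is $\Lambda$-Lipschitz in the $\ell_1$-norm.

### 3.2 Complexity

**Theorem 4.** *Let $P=2$.*

*(i) Deciding whether $\mathrm{OPT}=0$ is $\exists\mathbb R$-complete.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a schedule with penalty at most $\mathrm{OPT}+\varepsilon\Lambda V$ in time polynomial in the input size and $1/\varepsilon$.*

We first show that the composition of a stockpile can store numbers together with their squares.

**Lemma 4.** *Let $\Sigma$ be a system of linear inequalities in $z,q\in\mathbb R^\nu$ that includes $0\le z\le e$. One can construct in polynomial time an instance with two stockpiles and the following properties.*

*(a) If $\Sigma$ has a solution with $q_i=z_i^2$ for all $i$, then $\mathrm{OPT}=0$.*

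*(b) A schedule whose penalty $\eta$ is below an absolute constant yields a point that violates each inequality of $\Sigma$ by at most $\eta$ and has $|q_i-z_i^2|=O(\nu^4\eta)$.*

*(c) $\Lambda V$ is polynomial in $\nu$, the number of inequalities and the largest absolute coefficient of $\Sigma$.*

*Proof.* Use periods $0,\dots,4\nu$. In period 0, stockpile 2 receives an amount of *filler* equal to the total demand. Stockpile 1 receives $\nu+1$ units in period 0 and one unit in each later period. The odd periods and the last period have demand 1 and penalize filler at unit rate. The other periods have demand 2 and no penalties.

Let $\xi_\tau$ be the stock of stockpile 1 just before supply $\tau$ arrives. Let $v_\tau$ be the amount of that supply in the last delivery, and put $D_\tau=v_0+\dots+v_{\tau-1}$. Withdrawals preserve proportions, so

$$v_\tau\xi_\tau=D_\tau,\qquad\tau\ge1.\tag{9}$$

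Put $R=(1+2/\nu)^2$ and $M=\nu(\nu+1)$. For $i\in[\nu]$, put $o_i=R^{i-1-\nu}\in[\exp(-4),1]$, and define the following affine functions of the last delivery:

$$\rho_i=\frac{v_{4i-3}}{o_i},\qquad\chi_i=\frac{v_{4i-2}-v_{4i-3}}{o_i},\qquad z_i=M\rho_i-\nu,\qquad q_i=M^2\chi_i-2M\nu\rho_i+\nu^2.$$

Then $q_i-z_i^2=M^2(\chi_i-\rho_i^2)$. Moreover, $z_i\in[0,1]$ is equivalent to $\rho_i\in[1/(\nu+1),1/\nu]$.

The last delivery has total amount 1. Any affine inequality in it is therefore a specification whose penalty, at unit rate, equals its violation. We impose $\Sigma$ and the equations $D_{4i-3}=o_i$ in this way. Property (c) is immediate.

(a) Given the solution, put $\rho_i=(z_i+\nu)/M$, and define $\rho_i'$ by

$$(1+\rho_i)(1+\rho_i')=1+\frac2\nu=\Big(1+\frac1\nu\Big)\Big(1+\frac1{\nu+1}\Big).$$

Choose the stocks $\xi_{4i-3}=\xi_{4i-2}=1/\rho_i$ and $\xi_{4i-1}=\xi_{4i}=1/\rho_i'$. They all lie in $[\nu,\nu+1]$. Stockpile 1 then delivers exactly one unit in the odd periods, and we also draw the last delivery from it. In the other periods it delivers between 0 and 2 units, and filler supplies the rest.

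By (9), $D_{\tau+1}=(1+1/\xi_\tau)D_\tau$, so $D_{4i+1}=RD_{4i-3}$. Since $D_{4\nu+1}=1$, we get $D_{4i-3}=o_i$. Hence $v_{4i-3}=\rho_io_i$ and $v_{4i-2}=\rho_i(1+\rho_i)o_i$. Thus $\chi_i=\rho_i^2$, and the penalty is zero.

(b) Let $\tau=4i-3$. We have $D_\tau=o_i+O(\eta)$ and $0\le\rho_i\le2$. By (9), $\xi_\tau>0$ and $1/\xi_\tau=\rho_i+O(\eta)$. At most $\eta$ filler is used in period $\tau$, so $\xi_\tau\le\xi_{\tau+1}\le\xi_\tau+\eta$. Hence also $1/\xi_{\tau+1}=\rho_i+O(\eta)$. Applying (9) again gives

$$v_{\tau+1}=(D_\tau+v_\tau)/\xi_{\tau+1}=o_i\rho_i(1+\rho_i)+O(\eta).$$

Therefore $\chi_i=\rho_i^2+O(\eta)$, which proves the claim. ∎

*Proof of Theorem 4.* (i) Membership in $\exists\mathbb R$ follows from the polynomial description (1)–(3), with equality in (1). For hardness, we use a theorem of Abrahamsen et al. (2022): it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\alpha=1$, $\alpha+\beta=\zeta$ and $\alpha\beta=1$ has a solution with all variables in $[1/2,2]$.

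For each product equation, introduce $\theta=(\alpha+\beta)/2$ and rewrite the equation as $4\theta^2-\alpha^2-\beta^2=2$. Then write every variable as $(1+3z_i)/2$ with $z_i\in[0,1]$. The system becomes linear in the $z_i$ and $z_i^2$. Apply Lemma 4(a), and Lemma 4(b) with $\eta=0$.

(ii) Encode a 3SAT formula by requiring $q_i=z_i$ and requiring the literals ($z_i$ or $1-z_i$) of each clause to sum to at least 1. If the formula is satisfiable, then $\mathrm{OPT}=0$. Conversely, suppose that a schedule has penalty at most $c_0\nu^{-4}$ for a small constant $c_0$. By Lemma 4(b), each $z_i$ is within $1/4$ of 0 or 1, and rounding satisfies the formula. By Lemma 4(c), an inverse polynomial value of $\varepsilon$ separates the two cases. ∎

**Remark 3.** Delete stockpile 2, replace each demand of 2 by the range $[0,2]$, and make the specifications mandatory. The network is now a tree with exact flow conservation, and the same proof shows that its feasibility problem is $\exists\mathbb R$-complete. Free disposal is therefore essential to the tractability of forests.

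## 4 Solution Approach

Theorem 4(ii) rules out a polynomial dependence on $1/\varepsilon$. We now show that, for fixed $P$, the dependence on everything else can be polynomial, with an exponent independent of $\varepsilon$.

**Theorem 5.** *For $\varepsilon\in(0,1/2]$, a schedule with penalty at most $\mathrm{OPT}+\varepsilon\Lambda V$ can be found in time*

$$2^{O(P\varepsilon^{-1}\log^2(1/\varepsilon))}\,(Pn/\varepsilon)^{O(P)}$$

*times a polynomial in the input size. The schedule meets every demand exactly.*

We may assume that $1/\varepsilon$ is an integer, and it suffices to obtain the error $O(\varepsilon)\Lambda V$. We first discretize the amounts. We then describe each stockpile by rounded values of its past scales $\sigma$, which do not involve the specifications.

### 4.1 Rounding the Data

Put $\eta=\varepsilon V/(Pn)^2$. The *rounded instance* has its supplies rounded up, and its demands rounded down, to multiples of $\eta$. We mark its quantities with a hat.

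**Lemma 5.** *Every original schedule has a counterpart in the rounded instance whose withdrawals are multiples of $\eta$. Every such rounded schedule can be converted into an original schedule in polynomial time. In both directions, $\sum_\tau\|x_\tau-\hat x_\tau\|_1=O(\varepsilon V)$.*

*Proof.* Given an original schedule, scale down the withdrawals of each period to match the rounded demand. Stocks only increase, each by at most $2n\eta$. Withdrawals and stocks form a network flow whose node balances are multiples of $\eta$. By flow integrality, they can all be moved to neighboring multiples of $\eta$.

Given a rounded schedule, take from each stockpile the smaller of $\hat f_{p\tau}$ and its stock. Take the rest of $d_\tau$ from any stockpiles that still have material. By induction, no original stock exceeds the corresponding rounded stock. The total stocks differ by at most $(P+1)n\eta$. In both directions, therefore, corresponding stocks and withdrawals differ by $O(Pn\eta)$.

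Now consider one stockpile in one period. Let $x,\hat x$ be its contents before the withdrawal, and let $\alpha,\hat\alpha$ be the fractions withdrawn. Then

$$\|\alpha x-\hat\alpha\hat x\|_1+\|(1-\alpha)x-(1-\hat\alpha)\hat x\|_1\le\|x-\hat x\|_1+2|\alpha-\hat\alpha|\,e^\top\hat x.$$

Moreover, $|\alpha-\hat\alpha|\,e^\top\hat x\le|e^\top x-e^\top\hat x|+|f_{p\tau}-\hat f_{p\tau}|=O(Pn\eta)$. Each new supply adds at most $\eta$ to the distance between the contents. Summing over periods and stockpiles bounds the total distance between the deliveries by $O(P^2n^2\eta)=O(\varepsilon V)$. ∎

From now on we measure amounts in units of $\eta$. The rounded total supply is an integer $\hat V\le2(Pn)^2/\varepsilon$, and $\hat V\eta\le2V$.

### 4.2 Summarizing a Stockpile

**Lemma 6.** *For each stockpile and period, there is a summary of the past that includes the current stock and takes at most $n(2\hat V)^{O(1)}2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ values. The summary and the current integer withdrawal determine both the next summary and an estimate of the withdrawn vector. Along every schedule, the $\ell_1$-errors of these estimates sum to $O(\varepsilon)$ times the supply of the stockpile.*

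*Proof.* Number the units of supply in order of arrival, and let $M_\tau$ be the number received through period $\tau$. Let $\alpha_\tau$ be the fraction withdrawn in period $\tau$, with $\alpha_\tau=0$ if the stockpile is empty. If unit $u$ arrived in period $s\le\tau$, then the part of it present before withdrawal $\tau$ is

$$\omega_\tau(u)=\prod_{\theta=s}^{\tau-1}(1-\alpha_\theta).$$

The part withdrawn is $\alpha_\tau\omega_\tau(u)$, and $\sum_\tau\alpha_\tau\omega_\tau(u)\le1$. We approximate $\omega_\tau$ in two steps.

*Step 1: rounding the scales.* Put $\beta=1-\varepsilon/n$ and $J=1+\varepsilon^{-1}\lceil\log_2(1/\varepsilon)\rceil$. Note that $1-\varepsilon\le\beta^n\le\exp(-\varepsilon)$. Let $h_\tau$ be the largest integer in $[0,Jn]$ with $\beta^{h_\tau}\ge1-\alpha_\tau$, and put $H_\tau=\sum_{\theta<\tau}h_\theta$. The number $\beta^{-H_\tau}$ plays the role of the scale in Lemma 1. Define

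$$k_\tau(u)=\min\{J,\lfloor H_\tau/n\rfloor-\lfloor H_s/n\rfloor\},\qquad\omega'_\tau(u)=\begin{cases}\beta^{nk_\tau(u)}&\text{if }k_\tau(u)<J,\\0&\text{otherwise.}\end{cases}$$

If $k=k_\tau(u)<J$, then $(k-1)n<H_\tau-H_s<(k+1)n\le Jn$. No $h_\theta$ with $s\le\theta<\tau$ has reached its cap, so

$$\beta^{(k+2)n}\le\omega_\tau(u)\le\beta^{(k-1)n}.$$

Thus $\omega'_\tau(u)=(1+O(\varepsilon))\omega_\tau(u)$. Once $k_\tau(u)=J$, we have $\omega_\tau(u)\le\beta^{(J-1)n}\le\varepsilon$, so at most $\varepsilon$ of the unit is withdrawn from then on. For every unit $u$, we conclude that

$$\sum_\tau\alpha_\tau|\omega_\tau(u)-\omega'_\tau(u)|=O(\varepsilon).\tag{10}$$

*Step 2: keeping few units.* We adapt the geometric partitions of Birgé (1987) and the exponential histograms of Datar et al. (2002). Let $B_\tau$ be the set of $u\in[M_\tau]$ that are divisible by some $2^j\ge\varepsilon(M_\tau-u)$ with $j\ge0$. Then

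$$B_{\tau+1}\cap[M_\tau]\subseteq B_\tau,\qquad|B_\tau|\le(1+1/\varepsilon)(1+\log_2\hat V).$$

For $u_0\in[M_\tau]$, take the least $j\ge0$ with $2^j\ge\varepsilon(M_\tau-u_0)$. The first multiple of $2^j$ at or after $u_0$ exceeds $u_0$ by at most $2^j-1\le2\varepsilon(M_\tau-u_0)$. It is therefore at most $M_\tau$ and belongs to $B_\tau$.

Let $\omega''_\tau(u)$ be the value of $\omega'_\tau$ at the last element of $B_\tau$ not exceeding $u$, or zero if there is none. We claim that

$$\|\omega'_\tau-\omega''_\tau\|_1\le2\varepsilon\|\omega'_\tau\|_1.\tag{11}$$

The previous paragraph proves this inequality for the indicator of an interval $[u_0,M_\tau]$. The function $\omega'_\tau$ is nonnegative and nondecreasing, so it is a nonnegative combination of such indicators, and (11) follows.

Our estimate is $\alpha_\tau\omega''_\tau$, summed over the units of each source. The error bound follows from (10) and (11).

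*The summary.* We store the stock, the residue $H_\tau\bmod n$, and the restriction of $k_\tau$ to $B_\tau$. The withdrawal then determines $\alpha_\tau$, $h_\tau$ and the estimate. In the next period, every stored value of $k$ increases by $\lfloor((H_\tau\bmod n)+h_\tau)/n\rfloor$, capped at $J$, and new units get the value zero. Since $B_{\tau+1}\cap[M_\tau]\subseteq B_\tau$, this determines the next summary.

Finally, $k_\tau$ is nonincreasing in $u$. The number of possible restrictions is therefore at most

$$\binom{|B_\tau|+J}{J}\le(1+\varepsilon)^{|B_\tau|+J}\varepsilon^{-J}\le(2\hat V)^{O(1)}2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}.\qquad∎$$

*Proof of Theorem 5.* Build a layered digraph whose nodes in layer $\tau$ are the reachable $P$-tuples of summaries. The arcs leaving a node are the integer withdrawal vectors that respect the stocks and meet the rounded demand. There are at most $(\hat V+1)^P$ of them. The length of an arc is the value of $\varphi_\tau$ at the sum of the $P$ estimates, expressed in the original units.

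Paths through all layers correspond exactly to integer schedules of the rounded instance. By Lemma 6, the length of a path differs from the penalty of its schedule by $O(\varepsilon)\Lambda V$. Compute a shortest path and convert its schedule by Lemma 5. The two directions of that lemma show that the resulting penalty is at most $\mathrm{OPT}+O(\varepsilon)\Lambda V$. The size of the digraph gives the stated running time. ∎

## 5 Conclusion

On a forest with free disposal, the rank-one constraints of all pools share one factorization, and the pooling constraints are convex in the variables $(w,\sigma)$. Feasibility and bound tightening are then tractable to any accuracy. This fails for every pool graph with a cycle, and it fails for a chain without disposal. The mining problem with two stockpiles is as hard to solve exactly as a general polynomial system, yet it can be approximated for any horizon and any number of specifications.

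Our results are theoretical, and we have not tested them numerically. A natural next step is spatial branching on the $c$ gains of Lemma 1 for sparse networks. It also remains open whether the mining problem stays $\exists\mathbb R$-hard when the number of specifications is fixed.

## References

Abrahamsen, M., Adamaszek, A., and Miltzow, T. (2022). The art gallery problem is ∃ℝ-complete. *Journal of the ACM* 69.

Alfaki, M. and Haugland, D. (2013). Strong formulations for the pooling problem. *Journal of Global Optimization* 56.

Baltean-Lugojan, R. and Misener, R. (2018). Piecewise parametric structure in the pooling problem: from sparse strongly-polynomial solutions to NP-hardness. *Journal of Global Optimization* 71.

Beach, B., Hildebrand, R., and Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization* 84.

Bienstock, D. and Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM Journal on Optimization* 28.

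Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Annals of Statistics* 15.

Boland, N., Kalinowski, T., and Rigterink, F. (2017). A polynomially solvable case of the pooling problem. *Journal of Global Optimization* 67.

Boland, N., Kalinowski, T., Rigterink, F., and Savelsbergh, M. (2015). A special case of the generalized pooling problem arising in the mining industry. Optimization Online 5025.

Charnes, A. and Cooper, W. W. (1962). Programming with linear fractional functionals. *Naval Research Logistics Quarterly* 9.

Datar, M., Gionis, A., Indyk, P., and Motwani, R. (2002). Maintaining stream statistics over sliding windows. *SIAM Journal on Computing* 31.

Dey, S. S. and Gupte, A. (2015). Analysis of MILP techniques for the pooling problem. *Operations Research* 63.

Dey, S. S., Kocuk, B., and Santana, A. (2020). Convexifications of rank-one-based substructures in QCQPs and applications to the pooling problem. *Journal of Global Optimization* 77.

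Farivar, M. and Low, S. H. (2013). Branch flow model: relaxations and convexification, Part I. *IEEE Transactions on Power Systems* 28.

Haugland, D. (2016). The computational complexity of the pooling problem. *Journal of Global Optimization* 64.

Haugland, D. and Hendrix, E. M. T. (2016). Pooling problems with polynomial-time algorithms. *Journal of Optimization Theory and Applications* 170.

Haverly, C. A. (1978). Studies of the behavior of recursion for the pooling problem. *ACM SIGMAP Bulletin* 25.

Jalilian, M. and Kocuk, B. (2023). Improved rank-one-based relaxations and bound tightening techniques for the pooling problem. arXiv:2306.10810.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9.

Xiang, K.-N., Wei, Z.-W., Sun, X., Wang, Y.-R., Cao, Y.-M., Chen, W.-K., and Dai, Y.-H. (2026). A dive-and-fix approach for large-scale pooling problems. arXiv:2612.12958.

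Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
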